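\documentclass[10pt,a4paper]{article}

\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib,titlesec}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\sumip{\sum_{i=1}^p}
\def\E{{\rm E}}
\def\dd{{\rm d}}
\def\eps{\varepsilon}

\titleformat{\section}{\normalfont\large\scshape\centering}{\thesection}{1em}{}
\titleformat{\subsection}[runin]{\normalfont\large\bfseries}{\thesubsection}{1em}{}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bf Dominance and Admissibility for Poisson Means, by Way of the Sum}\\[0.8em]
{\small\sc Claude. Autonomous unpublished manuscript}
\end{center}

\begin{quote}\small
{\sc Abstract.} Stoltenberg and Hjort studied the estimation of several
Poisson means under a loss that charges for errors in their sum as well as
in each mean. They found a class of minimax estimators dominating the
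maximum likelihood estimator, and reduced the admissibility of such
shrinkage rules to a one-dimensional question. We derive these results from
one risk formula and one averaging inequality. The largest saving concerns
admissibility. The earlier proof rests on the Brown--Farrell
characterisation by sequences of priors, whereas here an improvement in
either problem is turned explicitly into an improvement in the other.
The proofs are elementary and self-contained, and allow infinite risks.

\smallskip
{\it Key words:} admissibility; Clevenson--Zidek estimator; minimax;
Poisson; shrinkage
\end{quote}

\section{Introduction}
\label{section:intro}

Suppose the counts $Y_1,\ldots,Y_p$ are independent and Poisson, with
positive means $\theta_1,\ldots,\theta_p$, and that all $p\ge2$ means are
to be estimated at once. Write $Z=\sumip Y_i$ and $\gamma=\sumip\theta_i$.
We work with the loss function
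\begin{equation}
\label{eq:loss}
L_c(\theta,d)=\sumip\frac{(d_i-\theta_i)^2}{\theta_i}
   +\frac{c}{\gamma}\Bigl(\sumip d_i-\gamma\Bigr)^2,
   \quad\text{where } c\ge0.
\end{equation}
For $c=0$, \citet{CZ1975} discovered that the maximum likelihood estimator
$Y$ is beaten by shrinking it towards the origin. The second term, due to
\citet{Stoltenberg2015} and \citet{SH2019}, discourages shrinking the total
too far. The natural competitors to $Y$ take the form
\begin{equation}
\label{eq:class}
\delta_\kappa(Y)=\frac{\kappa(Z)}{Z+m}\,Y,
   \quad\text{where } m=\frac{p-1}{1+c}.
\end{equation}
The choice $\kappa(z)=z+m$ returns $Y$ itself. The choice $\kappa(z)=z$
gives an estimator called $\delta^c$, which for $c=0$ is that of Clevenson
and Zidek.

The main result of \citet{SH2019} has three parts. An explicit class of
estimators, containing $\delta^c$, dominates $Y$ (their Theorem 2). These
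estimators are minimax (their Section 3.1). Finally, $\delta_\kappa$ is
admissible precisely when $\kappa(Z)$ is admissible for $\gamma$, so that
$\delta^c$ is admissible (their Theorem 3). We give new proofs of all
three. Their Theorem 1 concerns a different, unweighted loss and is not
treated here.

Admissibility is the deep part. Stoltenberg and Hjort follow
\citet[Theorem 4.1]{Johnstone1986}, who dealt with $c=0$ and whose argument
we know through their account. They invoke the theorem of \citet{BF1988}
that an admissible $\kappa(Z)$ can be approached by Bayes rules with
vanishing excess Bayes risk, and lift the resulting priors to $p$
dimensions. Their argument for the converse ends at a reweighted version of
the one-dimensional loss. Sequences of priors are also used for particular
rules in related Poisson problems; see \citet{Komaki2004} and
\citet{Hamura2023}.

Our proof needs no prior on $\gamma$ and no complete class theory. If
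$h(Z)$ is added to the estimated total, the risks in the two problems change
by quadratic expressions in $h$ that have \emph{the same linear term}, and
whose quadratic terms agree up to a bounded factor. Hence an improvement in
one problem, scaled down if necessary, is an improvement in the other. This
gives both directions of the equivalence, and the same comparison gives
minimaxity.

The ingredients have precedents. Our Lemma \ref{lemma:risk} is a
rearranged risk formula of \citet{SH2019}, and Lemma \ref{lemma:average}
uses their uniform prior on the proportions, much as \citet{Stein1956}
averaged over rotations. Rescaling an improvement is the device by which
\citet{Shinozaki1975} and \citet{Rao1976} showed that admissibility does
not depend on the positive definite matrix of a quadratic loss. For
dominance, conditioning on $Z$ and using monotonicity is the classical
approach of \citet{CZ1975}; see also \citet{Tsui1984}. The known proof of
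that part is already short, and our saving there is only one of
calculation.

Section \ref{section:risk} derives the risk formula, and
Section \ref{section:dominance} reads dominance off from it.
Section \ref{section:admissibility} treats admissibility and minimaxity,
and some remarks are collected in Section \ref{section:concluding}.

\section{The risk under $L_c$}
\label{section:risk}

Let $\pi_i=\theta_i/\gamma$. Multiplying a loss by a positive function of
the parameter does not affect dominance or admissibility, so we may use
\begin{equation}
\label{eq:split}
\ell(\theta,d)=\frac{\gamma}{1+c}L_c(\theta,d)
   =(t-\gamma)^2+\frac{1}{1+c}\Bigl(\sumip\frac{d_i^2}{\pi_i}-t^2\Bigr),
   \quad\text{where } t=\sumip d_i.
\end{equation}
Write $R(\delta,\theta)=\E_\theta\,\ell(\theta,\delta(Y))$. For the same
reason, the one-dimensional loss $(\kappa-\gamma)^2/\gamma$ may be replaced
by squared error, with risk
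$r(\kappa,\gamma)=\E_\gamma\,\{\kappa(Z)-\gamma\}^2$. We read $0/0$ as $0$
throughout.

\begin{lemma}
\label{lemma:risk}
Let $s$ be a real function on $\{0,1,\ldots\}$ with $s(0)=0$. The estimator
$s(Z)Y/Z$ has risk $R$ equal to
\[
\rho(s,\gamma)=\E_\gamma\,\bigl[\{s(Z)-\gamma\}^2+m\,s(Z)^2/Z\bigr].
\]
\end{lemma}

\begin{proof}
Given $Z$, the count $Y_i$ is binomial $(Z,\pi_i)$, with second moment
$Z\pi_i+Z(Z-1)\pi_i^2$. Hence $\sumip Y_i^2/\pi_i-Z^2$ has conditional mean
$(p-1)Z$. Now insert $d=s(Z)Y/Z$ in \eqref{eq:split}.
\end{proof}

In particular $Y$ has $R(Y,\theta)=(1+m)\gamma$, which corresponds to the
constant risk $p+c$ under $L_c$.

\section{Estimators that dominate $Y$}
\label{section:dominance}

The following contains Theorem 2 of \citet{SH2019}, where the inequalities
and the monotonicity are required to be strict.

\begin{theorem}
\label{th:dominance}
Suppose that $g(z)=z\phi(z)$ is nondecreasing and not identically zero, and
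that
\[
0\le\phi(z)\le\frac{2(p-1)}{p-1+(1+c)z}=\frac{2m}{z+m}
   \quad\text{for all } z.
\]
Then $\{1-\phi(Z)\}Y$ has strictly smaller risk than $Y$ at every $\theta$.
In particular, $Y$ is inadmissible.
\end{theorem}

\begin{proof}
Note that $g$ is bounded. By Lemma \ref{lemma:risk}, used with $s(z)=z$ and
with $s(z)=z-g(z)$, the reduction in risk is
\[
\E_\gamma\,\bigl[g(Z)\{2m-(Z+m)\phi(Z)\}\bigr]
   +2\,{\rm cov}_\gamma\{Z,g(Z)\}.
\]
The first term is nonnegative. The second equals
$\E_\gamma\,[(Z-Z')\{g(Z)-g(Z')\}]$, with $Z'$ an independent copy of $Z$,
and is positive since $g$ is nondecreasing and not constant.
\end{proof}

The theorem covers $\phi(z)=\psi(z)/\{p-1+(1+c)z\}$ for every nondecreasing
$\psi$ with $0<\psi<2(p-1)$, because $g(z)=(1+c)^{-1}\psi(z)\,z/(z+m)$ is
then strictly increasing. Taking $\psi=p-1$ gives $\delta^c$.

\section{Admissibility and minimaxity}
\label{section:admissibility}

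\subsection{Averaging over the proportions.}

We first show that any estimator is matched, on average over $\pi$, by one
of those in Lemma \ref{lemma:risk}. Below, $\dd\pi$ is the uniform
probability distribution on the simplex.

\begin{lemma}
\label{lemma:average}
For every estimator $\delta$ there is a function $s$, with $s(0)=0$, such
that
\[
\rho(s,\gamma)\le\int R(\delta,\gamma\pi)\,\dd\pi
   \quad\text{for all }\gamma>0.
\]
\end{lemma}

\begin{proof}
Keep $\gamma$ fixed and let $\pi$ be uniform. Given $Y=y$, with total $z$,
the vector $\pi$ is Dirichlet $(y_1+1,\ldots,y_p+1)$. So $1/\pi_i$ has
conditional mean $(z+p-1)/y_i$, which is infinite when $y_i=0$. Put
$d=\delta(y)$ and $t=\sumip d_i$. For $z\ge1$, the Cauchy--Schwarz
inequality gives $\sumip d_i^2/y_i\ge t^2/z$; this is trivially true if
$d_i\ne0=y_i$ for some $i$. Hence, by \eqref{eq:split},
\[
\E\,(\ell\mid Y=y)\ge(t-\gamma)^2+m\,t^2/z.
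\]
Define $s(z)=\E\,\{\sumip\delta_i(Y)\mid Z=z\}$ for $z\ge1$. This is a
finite average, with weights that do not involve $\gamma$. By Jensen's
inequality,
\[
\E\,(\ell\mid Z=z)\ge\{s(z)-\gamma\}^2+m\,s(z)^2/z.
\]
This also holds for $z=0$, with $s(0)=0$, since the left side is then
$\gamma^2$ if $\delta(0)=0$ and infinite otherwise. Finally take the mean
over $Z$.
\end{proof}

\subsection{Moving an improvement between the two problems.}

The estimator $\delta_\kappa$ of \eqref{eq:class} is $s_\kappa(Z)Y/Z$, with
$s_\kappa(z)=z\kappa(z)/(z+m)$. For $z\ge1$ we have
\[
(1+m/z)\,s_\kappa(z)=\kappa(z)
\quad\text{and}\quad 1\le1+m/z\le1+m.
\]
Thus $\rho(s_\kappa,\gamma)$ and $r(\kappa,\gamma)$ are finite on the same
set, namely $G=\{\gamma>0\colon\E_\gamma\,\kappa(Z)^2<\infty\}$. Let
$\gamma\in G$ and $h(0)=0$. Expanding the squares, with $h$ and $\kappa$
evaluated at $Z$, gives
\begin{align*}
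\rho(s_\kappa+h,\gamma)-\rho(s_\kappa,\gamma)
   &=\E_\gamma\,\{2h(\kappa-\gamma)+h^2+m\,h^2/Z\},\\
r(\kappa+h,\gamma)-r(\kappa,\gamma)
   &=\E_\gamma\,\{2h(\kappa-\gamma)+h^2\}.
\end{align*}
Both integrands are at least $-(\kappa-\gamma)^2$, so both means exist in
$(-\infty,\infty]$. Comparing the two lines, first as they stand and then
with $h$ replaced in the upper one by $\eps h$, where $\eps=1/(1+m)$, we
find
\begin{align}
r(\kappa+h,\gamma)-r(\kappa,\gamma)
   &\le\rho(s_\kappa+h,\gamma)-\rho(s_\kappa,\gamma),
   \label{eq:down}\\
\rho(s_\kappa+\eps h,\gamma)-\rho(s_\kappa,\gamma)
   &\le\eps\,\{r(\kappa+h,\gamma)-r(\kappa,\gamma)\}.
   \label{eq:up}
\end{align}

These two inequalities yield Theorem 3 of \citet{SH2019}. Since
$\delta_\kappa$ does not depend on $\kappa(0)$, the converse half needs the
normalisation $\kappa(0)=0$. This excludes no estimator $\delta_\kappa$,
and Remark A shows that it cannot be dropped.

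\begin{theorem}
\label{th:admissibility}
{\rm (i)} If $\kappa(Z)$ is admissible for $\gamma$ under the loss
$(\kappa-\gamma)^2/\gamma$, then $\delta_\kappa$ is admissible for $\theta$
under $L_c$. {\rm (ii)} With $\kappa(0)=0$, the converse holds too.
\end{theorem}

\begin{proof}
If $G$ is empty, both estimators are dominated by zero, so assume it is
not. In either problem, a dominating estimator may be taken to be strictly
better whenever $\gamma\in G$. Indeed, its average with the dominated
estimator has this property, as the loss is strictly convex and every
sample point has positive probability. For $\gamma\notin G$ there is
nothing to check.

(i) Suppose $\delta$ is strictly better than $\delta_\kappa$ whenever
$\gamma\in G$. The risk of $\delta_\kappa$ does not depend on $\pi$, so
Lemma \ref{lemma:average} provides an $s$ with
$\rho(s,\gamma)<\rho(s_\kappa,\gamma)$ on $G$. By \eqref{eq:down}, with
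$h=s-s_\kappa$, the estimator $\kappa+h$ dominates $\kappa$.

(ii) Suppose $\kappa+h$ is strictly better than $\kappa$ on $G$. The power
series $e^\gamma\,\E_\gamma\,\kappa(Z)^2$ has positive radius of
convergence and no constant term, so $r(\kappa,\gamma)\to0$ as
$\gamma\to0$. Since $r(\kappa+h,\gamma)\ge e^{-\gamma}\{h(0)-\gamma\}^2$,
this forces $h(0)=0$. By \eqref{eq:up}, the estimator
$\delta_\kappa+\eps h(Z)Y/Z$ dominates $\delta_\kappa$.
\end{proof}

\subsection{Consequences for $Y$ and $\delta^c$.}

It remains to supply two classical facts about a single Poisson mean. For
completeness we include their proof, by the method of \citet{HL1951}.

\begin{lemma}
\label{lemma:one}
{\rm (i)} The estimator $Z$ is admissible for $\gamma$. {\rm (ii)} For
constants $A$ and $\eta>0$, no estimator $\lambda(Z)$ has
$r(\lambda,\gamma)\le A+(1-\eta)\gamma$ for all $\gamma$.
\end{lemma}

\begin{proof}
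Let $\lambda$ have finite risk everywhere, and bias
$b(\gamma)=\E_\gamma\,\{\lambda(Z)-Z\}$. Termwise differentiation gives
$\gamma b'(\gamma)=\E_\gamma\,[(Z-\gamma)\{\lambda(Z)-Z\}]$, whence
\[
r(\lambda,\gamma)-\gamma\ge2\gamma b'(\gamma)+b(\gamma)^2.
\]
If (i) fails, then as in the proof of Theorem \ref{th:admissibility} there
is a $\lambda$ with $\lambda(0)=0$ and $r(\lambda,\gamma)<\gamma$ for all
$\gamma$. For this $\lambda$ we have $b(0+)=0$ and $b'<0$. If $\lambda$
violates (ii), then $b'(\gamma)\le-\eta/4$ for large $\gamma$. In both
cases, for all large $\gamma$, we have $b<0$ and $2\gamma b'+b^2<0$. But
then $(1/b)'>1/(2\gamma)$, so the negative function $1/b$ tends to
$+\infty$, which is impossible.
\end{proof}

\begin{theorem}
\label{th:minimax}
Under $L_c$ the minimax risk is $p+c$. It is attained by $Y$ and by every
estimator in Theorem \ref{th:dominance}. Among these, $\delta^c$ is
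admissible.
\end{theorem}

\begin{proof}
Suppose some $\delta$ has maximum risk below $p+c$. Then
$R(\delta,\theta)\le R(Y,\theta)-\eta\gamma$ for all $\theta$, with some
$\eta>0$. Now $Y=\delta_\kappa$ for $\kappa(z)=z+m$, and
$r(\kappa,\gamma)=m^2+\gamma$. Lemma \ref{lemma:average} and
\eqref{eq:down} therefore give an $h$ with
$r(\kappa+h,\gamma)\le m^2+(1-\eta)\gamma$ for all $\gamma$, against
Lemma \ref{lemma:one}(ii). So $Y$ is minimax, as is any estimator that
dominates it. The last claim is Theorem \ref{th:admissibility}(i) for
$\kappa(z)=z$, combined with Lemma \ref{lemma:one}(i).
\end{proof}

\section{Concluding remarks}
\label{section:concluding}

{\it A. The value at zero.}
Take $\kappa(0)=3$ and $\kappa(z)=z$ for $z\ge1$. Then
$\delta_\kappa=\delta^c$ is admissible. Yet $\kappa(Z)$ is not, since
changing both $\kappa(0)$ and $\kappa(1)$ to $2$ lowers $r$ by
$e^{-\gamma}(2\gamma^2-5\gamma+5)>0$. The `only if' in Theorem 3 of
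\citet{SH2019} must therefore be read with the normalisation used above.

\smallskip
{\it B. Nonnegative estimates.}
We have allowed estimates to be any real numbers. The proof of
Theorem \ref{th:admissibility} also applies when $\kappa$ and all
competitors are required to be nonnegative, because both constructions
preserve that property. In (i) we have $\kappa+h=s+m\kappa/(z+m)$, and in
(ii) we have $s_\kappa+\eps h=\{z/(z+m)-\eps\}\kappa+\eps(\kappa+h)$, with
$z/(z+m)\ge\eps$ for $z\ge1$.

\smallskip
{\it C. Other distributions for the total.}
Assume only that $Y$ given $Z$ is multinomial $(Z,\pi)$, and that the law
of $Z$ is determined by $\gamma$, has mean $\gamma$ and finite variance,
and gives positive probability to each of $0,1,2,\ldots$. Then
Lemmas \ref{lemma:risk} and \ref{lemma:average}, Theorem \ref{th:dominance}
and Theorem \ref{th:admissibility}(i) hold with the same proofs. This
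includes negative multinomial counts. For dominance, robustness of this
kind was studied by \citet{Tsui1984}.

\end{document}
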